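# Unary-Domain Integer Linear Programming beyond Acyclic Incidence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Feasibility of an integer linear program (ILP) in inequality form can be decided in polynomial time if its incidence graph is a forest, however large the coefficients are (IJCAI 2018). At treewidth two, the problem already contains SUBSET SUM. We ask which other incidence graphs behave like forests when domains are small and coefficients are written in binary.

The answer depends on the *coupling* $\lambda$, the largest number of variable-disjoint paths between two constraints. For domain size $d$ and incidence treewidth $w$, we decide feasibility in time $d^{O(w\lambda)}$ times a polynomial, and we give a deterministic approximation scheme for counting solutions with the same parameter dependence. Conversely, every individual incidence graph of coupling $\lambda\ge2$ can express SUBSET SUM with $\lambda$ items. On a minor-closed class, feasibility with unary domains is polynomial if the class excludes some $K_{2,t}$, and NP-complete otherwise. Two more classifications hold under a circuit version of the Exponential Time Hypothesis. On any class of bounded treewidth, 0/1 feasibility is polynomial exactly when $\lambda$ is at most logarithmic. On any class closed under exchanging variables with constraints, it is quasi-polynomial exactly when $w+\lambda$ is at most polylogarithmic.

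## 1 Introduction

Integer Linear Programming (ILP) is NP-hard, but many instances can be solved efficiently by exploiting the pattern in which variables occur in constraints. Most algorithms of this kind also need small coefficients. Examples are the algorithms based on treedepth [Ganian and Ordyniak, 2018; Eisenbrand *et al.*, 2019] and on incidence treewidth [Ganian *et al.*, 2017]. The usual justification is SUBSET SUM, which consists of two inequalities over 0/1 variables and has the incidence graph $K_{2,n}$.

Eiben, Ganian, Knop and Ordyniak [2018] found an exception. When the incidence graph is a forest, feasibility is polynomial even for binary data (their Theorem 7), although optimization is NP-hard already on stars (their Lemma 9). With large domains the exception is fragile: their Theorem 5 proves NP-hardness for 4-cycles glued at one variable. With small domains, however, there is a wide gap between forests and $K_{2,n}$. This paper asks:

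> *If the domains are small, which incidence graphs make feasibility easy for all choices of coefficients?*

We show that what matters, besides treewidth, is the largest number of paths between two constraints that have no *variable* in common. The paths may share constraints. We call this number the *coupling* $\lambda$. Forests have coupling 1, outerplanar graphs have coupling at most 2, and SUBSET SUM with $n$ items has coupling $n$. An instance of small coupling may contain any number of long constraints with large coefficients.

Our first result is an algorithm with running time $d^{O(w\lambda)}$ times a polynomial, where $d$ is the domain size and $w$ the incidence treewidth. It approximates the weighted number of solutions (Theorem 1). From this we derive exact feasibility, exact optimization of unary objectives, and an approximation scheme for binary objectives with nonnegative terms (Corollaries 4 and 5). For feasibility, only variables on cycles need small domains, so the theorem on forests is a special case.

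Our second result is a converse that holds for each graph separately. Any $k\ge2$ variable-disjoint paths between two constraints can carry a SUBSET SUM instance with $k$ items, whatever the rest of the graph looks like (Theorem 7). Together with a lower bound in terms of treewidth, this gives the classifications in Table 1.

| Domains | Minor-closed class | Class of bounded treewidth | Symmetric class |
|---|---|---|---|
| 0/1 | P iff some $K_{2,t}$ is excluded | P iff $\lambda=O(\log N)$ | QP iff $w+\lambda=\log^{O(1)}N$ |
| Unary | P iff some $K_{2,t}$ is excluded | P if $\lambda=O(1)$; $\lambda=O(\log N)$ is not enough | QP iff $w+\lambda=\log^{O(1)}N$ |

Table 1: Feasibility with binary coefficients on classes of incidence graphs. Here $N$ is the number of vertices, QP is quasi-polynomial time, and a class is symmetric if it is closed under exchanging variables with constraints. The algorithms are unconditional. The lower bounds assume P ≠ NP in the first column (Theorem 10) and the circuit ETH of Section 2 in the others (Lemma 9, Theorem 12).

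**Related Work and Technical Remarks.** Apart from the theorem on forests, the closest algorithms are those of Jansen and Kratsch [2015] and Ganian *et al.* [2017]. The first allows binary coefficients but needs bounded primal treewidth, and hence short constraints. The second allows bounded incidence treewidth but tabulates partial sums of constraints, so it is only pseudo-polynomial. Later hardness results for incidence treedepth [Eiben *et al.*, 2019] and for path-like programs [Briański *et al.*, 2025] concern the opposite regime of small coefficients and large domains. Kimura and Makino [2016] allow arbitrary magnitudes but restrict the signs of the coefficients.

Several of our tools are known. We decompose instances along the cut trees of Gomory and Hu [1961]. Lemma 3 adapts the deterministic methods for counting knapsack solutions [Gopalan *et al.*, 2010; Štefankovič *et al.*, 2012; Gawrychowski *et al.*, 2018]. Hard-wiring a grid minor into a circuit, so as to treat an arbitrary graph class, follows Chandrasekaran *et al.* [2008]. To our knowledge, the use of coupling for ILP and the resulting classifications are new.

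We work with inequalities throughout. An equation counts as two inequalities, so an equation with $k$ variables forces $\lambda\ge k$.

## 2 Preliminaries

We use standard terminology for treewidth and minors. A tree decomposition of width at most $2w+1$ of a graph of treewidth $w$ can be found in time $2^{O(w)}$ times a polynomial [Korhonen, 2021].

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm [Impagliazzo *et al.*, 2001]. By the *circuit ETH* we mean the following stronger assumption: there is $\gamma>0$ such that, for all sufficiently large $m$, every Boolean circuit deciding 3-SAT with $m$ clauses has size at least $2^{\gamma m}$. Only Theorem 12 uses it.

### 2.1 Integer Linear Programming

An instance $I$ has a set $X$ of $n$ variables, an integer interval $\mathrm{dom}(x)$ for each variable, and a set $\mathcal F$ of constraints. A constraint $A$ is a linear inequality $A(\alpha)\le b_A$ on assignments $\alpha$, with integer coefficients written in binary. Its variables with nonzero coefficient form the set $\mathrm{var}(A)$. A *solution* is an assignment within the domains that satisfies all constraints.

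In 0/1-ILP FEASIBILITY, every domain is $\{0,1\}$. In UNARY-DOMAIN ILP FEASIBILITY, the domains are finite and written in unary.

The *incidence graph* $H_I$ has sides $X$ and $\mathcal F$, and joins each constraint $A$ to the variables in $\mathrm{var}(A)$. The roles of the two sides are part of an incidence graph, and exchanging them gives its *transpose*. A class is *symmetric* if it is closed under transposition.

### 2.2 Coupling

The *coupling* $\lambda(H)$ of an incidence graph $H$ is the least integer $\lambda\ge1$ such that no two distinct constraints are joined by more than $\lambda$ pairwise variable-disjoint paths. It does not increase when we pass to a subgraph.

For $U\subseteq\mathcal F$, let $\delta(U)$ be the set of variables that occur both in $U$ and in $\mathcal F\setminus U$. We use three facts about distinct constraints $A$ and $B$.

- **(F1)** The maximum number of variable-disjoint $A$–$B$ paths equals the minimum size of a set of variables separating $A$ from $B$. This is the max-flow min-cut theorem with unit capacities on variables. The number also equals $\min\{|\delta(U)|:A\in U,\ B\notin U\}$. Indeed, each such $\delta(U)$ is a separator. Conversely, a separator $Z$ contains $\delta(U)$ when $U$ is the set of constraints in the component of $A$ in $H-Z$.

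- **(F2)** If $Z$ is a minimum such separator, then each $z\in Z$ has a neighbor in the component of $A$ in $H-Z$, and also in that of $B$. Otherwise $Z\setminus\{z\}$ would still separate them.

- **(F3)** The function $|\delta(\cdot)|$ is symmetric and submodular. Hence one can compute in polynomial time a *cut tree*: a tree on $\mathcal F$ such that, for each tree edge $AB$, the side $U$ of that edge containing $B$ minimizes $|\delta(U)|$ among all sets containing $B$ but not $A$ [Gomory and Hu, 1961; Goemans and Ramakrishnan, 1995].

## 3 ILP on Graphs of Bounded Treewidth and Coupling

We solve a counting problem that contains feasibility. Given weight tables $\omega_x:\mathrm{dom}(x)\to\mathbb Z_{\ge0}$ with binary entries, let
$$W=\sum_{\alpha\text{ solution of }I}\ \prod_{x\in X}\omega_x(\alpha(x)).$$

**Theorem 1.** *There is a deterministic algorithm that takes an instance $I$ with domains of size at most $d$, weight tables, a number $\varepsilon\in(0,1)$ and a tree decomposition of $H_I$ of width $w$, and returns $\widetilde W$ with $(1-\varepsilon)W\le\widetilde W\le W$. It runs in time $d^{(w+2)\lambda}(L/\varepsilon)^{O(1)}$, where $\lambda=\lambda(H_I)$ and $L$ is the input length.*

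A bag of the tree decomposition may contain several long constraints, whose partial sums take exponentially many values. We therefore run the main dynamic program on the cut tree, where constraints are processed one at a time. The tree decomposition is used only within each step.

### 3.1 Towards a Proof of Theorem 1

A variable that occurs in no constraint contributes a factor that we can compute exactly. So assume that there are no such variables and that $\mathcal F\ne\emptyset$.

Root a cut tree at a constraint $R$. For a constraint $A$, let $U_A$ consist of $A$ and its descendants. Put $Z_A=\delta(U_A)$, and let $Y_A$ be the set of variables that occur only in $U_A$. Then $|Z_A|\le\lambda$ by (F1) and (F3), and $Z_R=\emptyset$.

For an assignment $\zeta$ of $Z_A$, define $M_A(\zeta)$ as the sum of $\prod_{x\in Y_A}\omega_x(\alpha(x))$ over all assignments $\alpha$ of $Y_A$ such that $\alpha\cup\zeta$ satisfies $U_A$. Thus $M_R(\emptyset)=W$.

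Let $B_1,\dots,B_r$ be the children of $A$, and put
$$X_A=\mathrm{var}(A)\cup Z_{B_1}\cup\dots\cup Z_{B_r}.$$
A variable of $Y_{B_i}$ occurs nowhere outside $U_{B_i}$. Hence the sets $X_A,Y_{B_1},\dots,Y_{B_r}$ partition the variables occurring in $U_A$, and $Z_A\subseteq X_A$. Once $X_A$ is assigned, the subproblems of the children are independent. Therefore
$$M_A(\zeta)=\sum_{\alpha}\ \prod_{x\in X_A\setminus Z_A}\omega_x(\alpha(x))\ \prod_{i=1}^r M_{B_i}(\alpha|_{Z_{B_i}}),\tag{1}$$
where $\alpha$ ranges over the assignments of $X_A$ that extend $\zeta$ and satisfy $A(\alpha)\le b_A$.

Both $X_A$ and $r$ may be large, so we cannot evaluate (1) by enumeration. The next lemma shows that the tables in (1) inherit a tree decomposition from $H_I$. Here it is essential that the cuts are minimum.

**Lemma 2.** *One can compute in polynomial time a tree decomposition on the vertex set $X_A$ whose bags have size at most $(w+1)\lambda$, and in which each $Z_{B_i}$ is contained in a bag.*

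*Proof.* Let $K_i$ be the component of $B_i$ in $H_I-Z_{B_i}$. Its vertices lie in $U_{B_i}\cup Y_{B_i}$, so the $K_i$ are pairwise disjoint and avoid $X_A$. The set $Z_{B_i}$ is a minimum separator between $B_i$ and $A$. By (F2), each of its variables has a neighbor in $K_i$.

In each bag of the given decomposition, keep the vertices of $X_A$, replace every vertex of $K_i$ by the whole set $Z_{B_i}$, and delete everything else. The new bags have size at most $(w+1)\lambda$, and a bag that contained $B_i$ now contains $Z_{B_i}$.

A variable $x\in X_A$ now lies in exactly those bags that originally met
$$\{x\}\cup\bigcup_{i:\,x\in Z_{B_i}}K_i.$$
This set is connected in $H_I$, so these bags form a subtree. □

It remains to handle the one inequality in (1).

**Lemma 3.** *Let $f_1,\dots,f_q$ be tables of nonnegative integers on subsets of a variable set $V$, with domains of size at most $d$. Suppose we are given a tree decomposition on $V$ with bags of size at most $k$, such that the variables of each table lie in a common bag. For integers $a_x,b$ and $\eta\in(0,1)$, let*
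$$S=\sum_{\alpha:\ \sum_x a_x\alpha(x)\le b}\ \prod_{j=1}^q f_j(\alpha).$$
*An integer in $[(1-\eta)S,S]$ can be computed in time $d^k$ times a polynomial in $q$, $d$, $1/\eta$, the size of the decomposition and the largest bit length of an input number.*

*Proof.* We use Laurent polynomials in $t$ with nonnegative coefficients. Write $P[j]$ for the sum of the coefficients of $t^i$ in $P$ over all $i\le j$, and write $P\preceq Q$ if $P[j]\le Q[j]$ for all $j$. This order is preserved by addition. It is also preserved by multiplication by any such polynomial $G=\sum_i g_it^i$, because $(PG)[j]=\sum_i g_iP[j-i]$.

For every $x\in V$, add the table $v\mapsto t^{a_xv}$. Let $P^*$ be the sum, over all assignments, of the product of all tables. Then $S=P^*[b]$. Variable elimination along the decomposition [Dechter, 1999] computes $P^*$ in at most $s=q+2|V|$ operations. Each operation multiplies two tables or sums a variable out of one table. Every table has at most $d^k$ entries and is consumed only once.

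Choose the least $p$ with $\theta=2^{1-p}\le\eta/s$. After each operation, *compress* each new entry $P$ by rounding every prefix sum $P[j]$ down to its $p$ leading binary digits. The rounded sums are nondecreasing integers. They therefore define a polynomial $P'$ with nonnegative integer coefficients, whose support is contained in that of $P$, and
$$(1-\theta)P\preceq P'\preceq P.$$

Every prefix sum is at most $d^{|V|}\prod_j\max(1,\max f_j)$, so its bit length is bounded by a polynomial $\ell$. Thus $P'$ has at most $2^p\ell$ terms. The exponents also have polynomial bit length, and the running time follows.

By induction, an entry $\widetilde P$ of a table built by $h$ operations satisfies $(1-\theta)^hP\preceq\widetilde P\preceq P$, where $P$ is its exact value. Since $(1-\theta)^s\ge1-\eta$, we may return $\widetilde P^*[b]$. □

*Proof of Theorem 1.* Put $\eta=\varepsilon/|\mathcal F|$ and process the cut tree from the leaves upward. For each $A$ and $\zeta$, evaluate (1) by Lemmas 2 and 3, using the tables $\widetilde M_{B_i}$ already computed. For $x\in Z_A$, the condition $\alpha(x)=\zeta(x)$ is imposed by a 0/1 table on $x$. (If $X_A=\emptyset$, evaluate (1) directly.)

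All terms are nonnegative and $|U_A|=1+\sum_i|U_{B_i}|$, so induction gives
$$(1-\eta)^{|U_A|}M_A(\zeta)\le\widetilde M_A(\zeta)\le M_A(\zeta).$$
At the root, this is the required guarantee.

All entries are integers bounded by $\prod_x\max(1,\sum_v\omega_x(v))$, so they have polynomial bit length. We call Lemma 3 at most $|\mathcal F|d^\lambda$ times, each time with $k=(w+1)\lambda$. □

### 3.2 Feasibility and Optimization

In the next two statements, $w\ge1$ bounds the treewidth of $H_I$, $\lambda=\lambda(H_I)$ and $d\ge2$. No decomposition needs to be supplied.

**Corollary 4.** *Suppose that every variable on a cycle of $H_I$ has a domain of size at most $d$. The other domains may be binary-encoded or infinite. Then feasibility can be decided in time $d^{O(w\lambda)}|I|^{O(1)}$.*

*Proof.* If all domains have size at most $d$, apply Theorem 1 with unit weights and $\varepsilon=1/2$, and test whether $\widetilde W>0$.

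In general, a feasible ILP has a solution of polynomial bit length [Papadimitriou, 1981], so we may assume that all domains are finite. Isolated variables are trivial. Root each other component at a constraint, and let $x$ be a variable farthest from the root among those on no cycle.

The neighbors of $x$ lie in different components of $H_I-x$. In each of these components other than that of the root, every variable lies on a cycle, and $x$ occurs in exactly one constraint. Feasibility of such a component is monotone in the value of $x$. Binary search with the algorithm above therefore finds the interval of values of $x$ that it permits.

If these intervals have no common point in $\mathrm{dom}(x)$, reject. Otherwise fix $x$ at the common point that minimizes its term in its one remaining constraint, and delete $x$ together with the processed components. This preserves feasibility. Repeat until all remaining variables lie on cycles. □

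**Corollary 5.** *Suppose that all domains have size at most $d$, and consider an objective $\sum_x s_xx$ to be maximized or minimized.*

1. *If the $s_x$ are written in unary, an optimal solution can be found in time $d^{O(w\lambda)}|I|^{O(1)}$.*
2. *If they are written in binary and every term $s_xx$ is nonnegative on its domain, a solution with relative error at most $\varepsilon$ can be found in time $d^{O(w\lambda)}(|I|/\varepsilon)^{O(1)}$.*

*Proof.* Assume that $I$ is feasible. First consider maximizing $\sum_x g_x(\alpha(x))$, where the $g_x$ are tables of nonnegative integers in unary. Let $o$ be the optimum. Put $Q=4d^n$ and $\omega_x(v)=Q^{g_x(v)}$, so that $Q^o\le W\le Q^{o+1}/4$. With error $1/2$, Theorem 1 gives $Q^o\le2\widetilde W<Q^{o+1}$, which determines $o$. Fixing the variables one by one recovers an optimal solution. Negating and shifting the tables covers minimization and proves part 1.

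For part 2, we use the scaling method of Ibarra and Kim [1975]. Try each of the at most $nd$ candidates for the largest term $G$ of an optimal solution, and remove all domain values whose term exceeds $G$. If $G=0$, take any solution. Otherwise optimize the tables $g_x(v)=\lfloor ns_xv/(\varepsilon G)\rfloor$ exactly. Their entries are at most $n/\varepsilon$. For the correct $G$, the error is at most $\varepsilon G\le\varepsilon\cdot\mathrm{OPT}$. Return the best solution found. □

### 3.3 Lower Bounds

Our main reductions must produce a prescribed incidence graph. Unused edges cause no difficulty.

**Observation 1.** Let $J$ be a 0/1 instance whose incidence graph is a subgraph of $H$, with the same roles. Then one can compute in polynomial time a 0/1 instance with incidence graph exactly $H$ that is feasible if and only if $J$ is.

Indeed, let $H$ have $n$ variables. Add the missing variables, and add each missing constraint as $0\le0$. Now replace each constraint $a\cdot x\le b$ by
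$$(n+1)\,a\cdot x+\sum_{y\in E}y\le(n+1)b+n,$$
where $E$ is its set of missing neighbors. The two inequalities have the same 0/1 solutions.

We also record a standard aggregation of equations.

**Lemma 6.** *Given a 3-CNF formula with $m$ clauses and $1\le k\le m$, one can compute in polynomial time an equisatisfiable system of $k$ linear equations over 0/1 variables, each with at most $5\lceil m/k\rceil$ variables. For $k=1$, this gives a* SUBSET SUM *instance with at most $5m$ items.*

*Proof.* Write each clause as $\ell_1+\ell_2+\ell_3+u+u'-3=0$, where $u,u'$ are new variables and each literal is $x$ or $1-x$. The left side lies in $[-3,2]$. Divide the equations evenly into $k$ groups, and add the equations of each group with multipliers $1,4,4^2,\dots$. If such a sum vanishes, then every summand vanishes, since the first nonzero left side would have to be divisible by 4. For $k=1$, complement the variables with negative coefficients. □

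**Theorem 7.** *There is a polynomial-time algorithm that takes an incidence graph $H$ and a* SUBSET SUM *instance with $k$ items, where $2\le k\le\lambda(H)$, and returns an equivalent instance of* 0/1-ILP FEASIBILITY *with incidence graph exactly $H$.*

*Proof.* Let the items be $a_1,\dots,a_k$ and the target $T$. By maximum flow, find constraints $A,B$ and variable-disjoint paths $P_1,\dots,P_k$ from $A$ to $B$.

For a constraint $C$, let $\mathrm{out}(C)$ be the sum of the terms $a_ix$ such that $x$ immediately follows $C$ on $P_i$. Define $\mathrm{in}(C)$ in the same way from the variables that immediately precede $C$. Impose
$$-\mathrm{out}(A)\le-T,\qquad \mathrm{in}(B)\le T,\qquad \mathrm{in}(C)-\mathrm{out}(C)\le0,$$
where $C$ ranges over all other constraints on the paths. The incidence graph of this system is a subgraph of $H$.

If some set of items has sum $T$, set all variables on the corresponding paths to 1 and the others to 0. This satisfies the system.

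Conversely, a variable on $P_i$ occurs exactly twice, with coefficients $a_i$ and $-a_i$. So the left sides sum to zero identically, and the right sides also sum to zero. Every solution therefore makes all the inequalities tight. It need not be constant along each path, but $\mathrm{out}(A)=T$ already exhibits a set of items with sum $T$. Observation 1 completes the proof. □

Large treewidth can be exploited as well, provided that we may choose which side holds the constraints.

**Lemma 8.** *There are a constant $c$ and a polynomial-time algorithm with the following behavior. Its input is a 3-CNF formula $\varphi$ with $m\ge2$ clauses, an incidence graph $H$, and a model of the $m^c\times m^c$ grid as a minor of $H$. Its output is a 0/1 instance that is feasible if and only if $\varphi$ is satisfiable, and whose incidence graph is $H$ or its transpose.*

*Proof.* Convert $\varphi$ into a planar formula [Lichtenstein, 1982]. Replace each variable by one copy per occurrence, and link the copies by a cycle of implications in their planar order. This gives an equisatisfiable formula $\psi$ whose variable–clause graph is planar with maximum degree at most 3. Call the vertices of this graph *main*. Attach leaves until every main vertex has degree 3, and call the result $P$.

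We first find in $H$ a subdivision of $P$ whose main vertices all lie on one side. Extend $P$, together with one new vertex, to a plane triangulation. Truncate it by replacing each vertex of degree $r$ with an $r$-cycle. The resulting graph $Q$ is the graph of a truncated 3-polytope, so it is planar, cubic and 3-connected. Let $u$ lie on the cycle of the new vertex, and put $\Gamma=Q-u$. This graph has two properties.

- It contains $P$ as a minor. Since $P$ has maximum degree 3, it contains a subdivision of $P$.
- By 3-connectivity of $Q$, every vertex $v$ of $\Gamma$ is joined to the three neighbors of $u$ by paths in $\Gamma$ that share only $v$. One of these paths may be trivial.

Replace every main vertex of $P$ by a copy of $\Gamma$, attaching its three edges to the three neighbors of $u$. The new graph $P^*$ is planar, has maximum degree 3, and has size polynomial in $m$. A subdivision of $P^*$ in a grid of polynomial size can be computed in polynomial time [Valiant, 1981]. For suitable $c$, the given grid model then yields a subdivision of $P^*$ in $H$.

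If all vertices of some copy of $\Gamma$ are mapped to variables, use the subdivision of $P$ within that copy and transpose $H$. Otherwise, choose in every copy a vertex mapped to a constraint, and keep its three paths. In both cases we obtain a subdivision of $P$ whose main vertices are constraints.

Each occurrence $e$ of a variable $v$ in a clause $C$ of $\psi$ now corresponds to a path between two constraints. List the ILP variables on this path as $y_{e,1},\dots,y_{e,r_e}$, starting from $v$. We impose the following inequalities.

- At the inner constraints of the path, require $y_{e,j+1}\le y_{e,j}$.
- At $C$, require $\sum_e y_{e,r_e}\ge1$, summing over the occurrences in $C$.
- If $v$ occurs with both signs, then one sign has a single occurrence $e$. At $v$, require $2y_{e,1}+\sum_{f\ne e}y_{f,1}\le2$, summing over the at most two other occurrences of $v$.

The last inequality is essentially the AND vertex of Hearn and Demaine [2005]. The system is feasible exactly when each clause can select one of its literals so that no two selected literals are complementary. This is equivalent to satisfiability of $\psi$. Apply Observation 1. □

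Finally, the product $w\lambda$ in our exponent cannot be replaced by a sum, and the base $d$ cannot be replaced by a constant.

**Lemma 9.** *Let $w$, $\lambda$ and $N$ be the treewidth, coupling and number of vertices of $H_I$. Unless the ETH fails:*

1. 0/1-ILP FEASIBILITY *cannot be solved in time $2^{o((w+\lambda)^2)}|I|^{O(1)}$.*
2. UNARY-DOMAIN ILP FEASIBILITY *cannot be solved in time $|I|^{o(\log|I|)}$, even when $w\le3$ and $\lambda\le\log_2N$.*

*Proof.* For part 1, apply Lemma 6 with $k=\lceil\sqrt m\rceil$. There are $2k$ inequalities, so $w\le2k$. Each has $O(\sqrt m)$ variables, so $\lambda=O(\sqrt m)$.

For part 2, take the SUBSET SUM instance of Lemma 6, with target $T$. Pad it with zeros to $k^2$ items, where $k=\lceil\sqrt{5m}\rceil$, and form $k$ groups of $k$ items. Put $D=2^k-1$. List the subset sums of group $i$ as $0=s_{i,0}\le\dots\le s_{i,D}$, and let $\Delta_{ij}=s_{i,j}-s_{i,j-1}$.

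Use variables $x_i\in\{0,\dots,D\}$ and $y_{ij},y'_{ij}\in\{0,1\}$ for $1\le j\le D$, with the constraints
$$x_i-Dy_{ij}\le j-1,\qquad jy'_{ij}\le x_i,\qquad \sum_{i,j}\Delta_{ij}y_{ij}\le T,\qquad \sum_{i,j}\Delta_{ij}y'_{ij}\ge T.$$
The first two families say that the indicator of $x_i\ge j$ lies between $y'_{ij}$ and $y_{ij}$. Hence values of the $x_i$ extend to a solution exactly when $\sum_i s_{i,x_i}=T$.

Deleting the two long constraints leaves a forest, so $w\le3$. These two constraints are separated by $x_1,\dots,x_k$, and all others have two variables. Thus $\lambda\le k\le\log_2N$. Since $|I|=2^{O(k)}$, the stated running time would be $2^{o(m)}$. □

Corollary 4 solves the instances in part 2 in time $|I|^{O(\log|I|)}$, so that bound is tight.

## 4 Results for Classes of Incidence Graphs

We now combine the upper and lower bounds. An algorithm for a class only has to handle instances whose incidence graph belongs to it.

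### 4.1 Minor-Closed Classes

In this subsection, membership in a class ignores the roles of the two sides.

**Theorem 10.** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If $K_{2,t}\notin\mathcal G$ for some $t$, then* UNARY-DOMAIN ILP FEASIBILITY *on $\mathcal G$ is solvable in polynomial time. Moreover, the number of solutions has a deterministic fully polynomial-time approximation scheme.*
2. *Otherwise, already* 0/1-ILP FEASIBILITY *on $\mathcal G$ is* NP*-complete.*

*Proof.* Suppose that $K_{2,t}\notin\mathcal G$, where we may take $t\ge2$. Since $K_{2,t}$ is planar, $\mathcal G$ has bounded treewidth [Robertson and Seymour, 1986].

Let $Z$ be a minimum set of variables separating two constraints in $H_I\in\mathcal G$. Contract the two components of $H_I-Z$ that contain these constraints. By (F2), this gives a $K_{2,|Z|}$ minor. Hence $\lambda(H_I)<t$ by (F1), and Theorem 1 and Corollary 4 apply.

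If $\mathcal G$ contains every $K_{2,t}$, it contains the incidence graph of every SUBSET SUM instance. □

In particular, with unary domains the theorem on forests extends to all outerplanar incidence graphs, since these exclude $K_{2,3}$. The restriction on domains is needed, because the hard instances of Eiben *et al.* [2018, Theorem 5] have outerplanar incidence graphs.

Theorem 10 fails for topological minors. The following example also shows why the paths in the definition of coupling must be allowed to share constraints.

**Corollary 11.** 0/1-ILP FEASIBILITY *is* NP*-complete on incidence graphs of treewidth at most 2 that contain no subdivision of $K_{2,4}$.*

*Proof.* We use the diamond graphs. Let $D_0$ be an edge $AB$, and obtain $D_{j+1}$ from $D_j$ by replacing each edge with two parallel paths of length two. Form $H_j$ by taking the vertices of $D_j$ as constraints and its edges as variables. This graph is series-parallel, has $O(4^j)$ vertices, and has $2^j$ variable-disjoint $A$–$B$ paths. Theorem 7 with $j=\lceil\log_2k\rceil$ gives NP-hardness.

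It remains to show that no two vertices $u,v$ of $D_j$ are joined by four internally disjoint paths. For $j\ge1$, the pair $A,B$ is separated by the two vertices created in the first round. For any other pair, we may assume that $v$ was created no earlier than $u$, as the middle of a path $a\,v\,b$. Every $v$–$u$ path starts by crossing the subgraph grown from $va$ or the one grown from $vb$. The first carries at most two of the paths if $u=a$, and at most one otherwise. The same holds for the second with $b$ in place of $a$. Since $a\ne b$, the total is at most three. □

### 4.2 Classes without Closure under Minors

Because the reductions work on individual graphs, they apply to classes that need not be closed under subgraphs, or even decidable.

**Theorem 12.** *Assume the circuit ETH, and let $\mathcal C$ be a class of incidence graphs. For $H\in\mathcal C$, write $N=|V(H)|$.*

1. *If $\mathcal C$ has bounded treewidth, then* 0/1-ILP FEASIBILITY *on $\mathcal C$ has a polynomial-time algorithm if and only if $\lambda(H)=O(\log N)$ on $\mathcal C$.*
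2. *If $\mathcal C$ is symmetric, then* 0/1-ILP FEASIBILITY *on $\mathcal C$ has a quasi-polynomial-time algorithm if and only if $\mathrm{tw}(H)+\lambda(H)=\log^{O(1)}N$ on $\mathcal C$. The same holds for* UNARY-DOMAIN ILP FEASIBILITY.

*Proof.* Both "if" directions follow unconditionally from Corollary 4.

For the converse of part 1, suppose that a polynomial-time algorithm exists. Take $H\in\mathcal C$ and put $m=\lfloor\lambda(H)/5\rfloor$. Compose Lemma 6, Theorem 7 and the algorithm, and hard-wire $H$. Since $m\le N$, this gives a circuit of size $N^{O(1)}$ for 3-SAT with $m$ clauses, where the exponent does not depend on $H$. By the hypothesis, either $m$ is below a fixed constant or $2^{\gamma m}\le N^{O(1)}$. Hence $\lambda(H)=O(\log N)$.

For part 2, it suffices to treat 0/1 instances. A quasi-polynomial algorithm gives circuits of size $2^{\log^{O(1)}N}$ in the same way, so $\lambda(H)=\log^{O(1)}N$.

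To bound the treewidth, we use the polynomial grid theorem: there is a constant $c'$ such that, for $g\ge2$, every graph of treewidth at least $g^{c'}$ has a $g\times g$ grid minor [Chekuri and Chuzhoy, 2016]. Put $m=\lfloor\mathrm{tw}(H)^{1/(cc')}\rfloor$, with $c$ from Lemma 8. If $m\ge2$, hard-wire $H$ and a model of the $m^c\times m^c$ grid into the algorithm of that lemma. By symmetry, every instance it produces has its incidence graph in $\mathcal C$. We again obtain circuits of size $2^{\log^{O(1)}N}$ for 3-SAT with $m$ clauses. Thus $m$, and with it $\mathrm{tw}(H)$, is at most polylogarithmic in $N$. □

## 5 Concluding Remarks

Treewidth and coupling together explain when large coefficients are harmless for feasibility with small domains. If both are small, the constraints can be processed one at a time. If the coupling is large, the graph can express a correspondingly large SUBSET SUM instance, even when it contains no subdivision of $K_{2,4}$.

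Two cases remain open. First, symmetry cannot simply be dropped from Theorem 12, since 0/1 instances with two variables per constraint are 2-SAT instances and may have any treewidth. A classification of all non-symmetric classes would have to account for such parts of an instance. Second, for unary domains on classes of bounded treewidth, constant coupling gives polynomial time, while logarithmic coupling in general does not under the ETH. We do not know an exact criterion between these two bounds.
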